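# Least-Norm Pole Assignment with Repeated Poles: An Approximation Algorithm and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schur-type methods for robust pole assignment try to minimize the departure from normality of the closed-loop matrix, which for prescribed poles amounts to minimizing its Frobenius norm. We study how close a polynomial-time method can come to the global minimum. Consider a real controllable system with $n$ states and $m<n$ independent inputs, and let $\chi$ be the size of the data divided by a feedback-invariant distance to uncontrollability. For rational data, we give a randomized polynomial-time algorithm that assigns any self-conjugate poles exactly. Its closed-loop spectral norm is within a factor $O\big((n^{O(1)}\chi)^{1/m}\big)$ of the least possible, and this factor is an absolute constant when $m\ge\log_2(n\chi)$. With a further factor $\sqrt n$, the guarantee holds for the departure from normality when all poles coincide, and for general poles once the radius of the pole set is added to the optimum. Conversely, for every fixed $m\ge2$ and $0<\eta<1$, approximation within $2^{\mathrm{poly}(n)}\chi^{(1-\eta)/m}$ is NP-hard, even for a single pole of multiplicity $n$. The exponent $1/m$ is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

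## I. Introduction

Consider the linear system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.$$
Given a self-conjugate list $\mathfrak L=\{\lambda_1,\dots,\lambda_n\}$, possibly with repetitions, the **State-Feedback Pole Assignment Problem (SFPA)** asks for a real $F$ such that $A_c=A+BF$ has characteristic polynomial $p(z)=\prod_j(z-\lambda_j)$. *We assume throughout that $(A,B)$ is controllable and that $B$ has rank $m<n$.*

For $m>1$ there are many solutions, and the **State-Feedback Robust Pole Assignment Problem (SFRPA)** asks for one that optimizes a measure of robustness. Kautsky, Nichols and Van Dooren [1] and Tits and Yang [2] use the conditioning of the eigenvectors. Chu [3] and Guo, Cai, Qian and Xu [4] use the departure from normality
$$\Delta_F(A_c)=\Big(\|A_c\|_F^2-\sum_j|\lambda_j|^2\Big)^{1/2},$$
and build a Schur form of $A_c$ greedily. Guo, Qian, Cai and Xu [5] extend this approach to repeated poles. Their method `Schur-multi` first makes the geometric multiplicities large and then tries to make $\Delta_F$ small. They regard global minimization as difficult and settle for a suboptimal solution. This leaves open how difficult it is, and how close to the minimum an efficient method can get.

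The general methods for the closely related minimum-gain problem are local searches [6], [7]. Mehrmann and Xu [8] analyze the gain and sensitivity of a solution in terms of its eigenvectors and the distance to uncontrollability. For one repeated pole, Van Dooren [9] computes the least-norm feedback among those whose Jordan block sizes equal the controllability indices. NP-hardness is known for stabilization with entrywise bounds on the gain [10], and for pole placement [11] and stabilization [12], [13] by static *output* feedback. In those problems feasibility itself is hard, whereas the SFPA is always feasible. We know of no published approximation ratio or hardness theorem for the least departure from normality.

In this paper we prove both, and they match in their dependence on a condition number $\chi\ge1$ defined in Section II. Let $\rho=\max_j|\lambda_j|$, and let $\nu_*$ and $\Delta_*$ be the least values of $\|A_c\|_2$ and $\Delta_F(A_c)$ over all solutions.

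* **Approximation (Theorem 3).** For rational data, a randomized polynomial-time algorithm finds an exact solution with
$$\|A_c\|_2\le\sqrt2\,\Gamma\nu_*,\qquad \Delta_F(A_c)\le\sqrt{2n}\,\Gamma(\Delta_*+\rho),\qquad \Gamma=C(n^{47}\chi)^{1/m},$$
where $C$ is an absolute constant. When all poles coincide, a shift makes $\rho=0$.
* **Hardness (Theorem 4).** Fix $m\ge2$, $0<\eta<1$ and $a\in\mathbb N$. Approximating $\nu_*$ or $\Delta_*$ within $2^{n^a}\chi^{(1-\eta)/m}$ is NP-hard, even when all poles are zero. It remains so if, as in [5], the pole must have the largest possible geometric multiplicity.

In particular, least-norm deadbeat control with no restriction on the settling time is NP-hard with two inputs. With one input it is a system of linear equations.

The algorithm is meant to locate the complexity of the problem. Its constants are large, and it does not control the Jordan structure or the eigenvector conditioning of $A_c$.

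Several ideas are borrowed. The reduction to one input by a preliminary feedback goes back to Heymann [14]. Rounding a log-determinant relaxation with a loss exponential in the order of the determinant follows Nikolov [15]. The regularization of a spectrum by a random perturbation is in the spirit of [16]. Lemma 4 is a quantitative real version of moment-matrix rank gaps such as those proved over finite fields in [17].

Section II collects preliminaries. Section III develops the algorithm, and Section IV proves the hardness theorem. Section V gives a small example concerning `Schur-multi`, and Section VI concludes.

## II. Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letter $C$ denotes absolute constants, at least 1, that may change from line to line.

Put $d=n-m$. After an orthogonal change of coordinates, the range of $B$ is spanned by the last $m$ coordinate vectors. The closed-loop matrices are then exactly
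$$A_c=\begin{bmatrix}A_0\\K\end{bmatrix},\qquad A_0=[A_1\ \ B_1]\in\mathbb R^{d\times n},\qquad K\in\mathbb R^{m\times n}\text{ arbitrary},$$
where $A_0$ consists of the first $d$ rows of $A$ and $A_1$ is square. The feedback is $F=B^+(A_c-A)$. We call $K$ a *solution* if $A_c$ has characteristic polynomial $p$. Define
$$M(z)=[zI-A_1\ \ {-B_1}],\qquad E(z)=z[0\ \ I_m]-K,$$
the two block rows of $zI-A_c$, and
$$\delta=\min_{z\in\mathbb C}\sigma_d(M(z)),\qquad \alpha=\max\{\|A_0\|,\rho\},\qquad \chi=\alpha/\delta .$$

By the Hautus test, controllability of $(A,B)$ is equivalent to $\delta>0$, and also to controllability of $(A_1,B_1)$. The number $\delta$ is unchanged by feedback, and it is at least the usual distance to uncontrollability $\min_z\sigma_n([A-zI\ \ B])$. Taking $z=0$ shows that $\chi\ge1$. A common real shift of $A$ and the poles does not change $\Delta_F$, so it may be applied before $\rho$ and $\chi$ are computed.

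Let the columns of $U(z)$ be an orthonormal basis of $\ker M(z)$, and let $w(z)=\det(M(z)M(z)^*)^{1/2}$. Multiplying by the unitary matrix $[M^*(MM^*)^{-1/2}\ \ U]$ gives, for every $m\times n$ matrix $X$,
$$\left|\det\begin{bmatrix}M(z)\\X\end{bmatrix}\right|=w(z)\,|\det(XU(z))|.\tag{1}$$

We use three known facts.

**Lemma 1.**

(a) [18, Prop. 10.1] *If $G_0$ is a standard real Gaussian matrix with $m$ rows and $L$ is fixed, then $\mathbb E\|G_0L\|\le\sqrt m\|L\|+\|L\|_F$.*

(b) [19] *If $f\not\equiv0$ is a nonnegative polynomial of degree at most two in Gaussian variables, then $\mathbb P(f\le t\,\mathbb Ef)\le C\sqrt t$ for all $t>0$. Hence $\mathbb Ef^{-1/4}\le C(\mathbb Ef)^{-1/4}$.*

(c) (Crofton's formula) *The zero set of a nonzero real polynomial of degree at most $k$ in two variables has length at most $\pi rk$ in a disc of radius $r$.*

The next lemma provides a net whose size does not depend on $\delta$. This is what makes the exponent of $\chi$ sharp.

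**Lemma 2.** *Let a $d\times n$ linear pencil have full row rank at every $z\in\mathbb C$, and let $0<\varepsilon\le1$. There is a set $\mathcal Z\subset\mathbb C$ of at most $10d/\varepsilon^2$ points with the following property. For each $z\in\mathbb C$ there is $z'\in\mathcal Z$ such that the kernels at $z$ and $z'$ have orthonormal bases $V,V'$ with $\|V-V'\|\le\varepsilon$.*

*Proof.* The maximal minors map $\mathbb C$ into a projective space. Give it the Fubini–Study distance, which is $\arccos|x^*y|$ for unit representatives. If the map is constant, one point suffices. Otherwise the closure of its image is an algebraic curve of degree at most $d$, whose area is at most $\pi d$ by Wirtinger's theorem [20].

A ball of radius $r<\pi/2$ centered on the curve contains area at least $\pi\sin^2r$ of it. Indeed, in the affine chart at its center the ball has Euclidean radius $\tan r$. The curve has Euclidean area at least $\pi\tan^2r$ there, by Lelong's inequality [20]. By Stokes' theorem its Fubini–Study area there is $\cos^2r$ times its Euclidean area.

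A maximal $\varepsilon$-separated subset of the image therefore has at most $d/\sin^2(\varepsilon/2)\le10d/\varepsilon^2$ points. The cosine of the distance between two image points is the product of the cosines of the principal angles between the corresponding kernels. So points within distance $\varepsilon$ have all principal angles at most $\varepsilon$, and the principal vectors give the bases. ∎

## III. Relaxation and rounding method

In this section the data are scaled so that $\alpha=1$. The analysis uses only $\|A_0\|\le1$ and $\rho\le1$. In particular $\delta\le1$.

The method chooses a covariance matrix by convex optimization, samples a feedback for the smaller pair $(A_1,B_1)$ with that covariance, and then assigns the poles exactly.

### A. Choosing the covariance

Let
$$\mathcal S=\{\Sigma=\Sigma^\top\in\mathbb R^{d\times d}:\ \tfrac mnI\preceq\Sigma\preceq2I,\ \operatorname{tr}\Sigma\le2m\}.$$
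For $\Sigma\in\mathcal S$ define
$$w_\Sigma(z)=w(z)\det\big(U(z)^*\operatorname{diag}(\Sigma,I_m)U(z)\big)^{1/2},\qquad 
\gamma(\Sigma)=\max_{|z|\le2}\left(\frac{|p(z)|}{w_\Sigma(z)}\right)^{1/m}.$$
Since $\log\det$ is concave, $\log\gamma$ is convex on $\mathcal S$. Its minimum gives a lower bound for every solution.

**Lemma 3.** *For every solution $K$,*
$$\min_{\Sigma\in\mathcal S}\gamma(\Sigma)\le\sqrt5\,\det(I+KK^\top)^{1/(2m)}.$$

*Proof.* Let $W=(I+KK^\top)^{-1/2}$. The matrix $[W\ \ WK]$ has orthonormal rows, so $\|WE(z)\|^2\le1+|z|^2\le5$ for $|z|\le2$.

Let $P$ be the orthogonal projector onto the row space of the first $d$ columns of $K$. Its rank is at most $m$, so $\Sigma=P+\frac mnI\in\mathcal S$. Since $E=E\operatorname{diag}(P,I)$,
$$(WEU)^*(WEU)\preceq5\,U^*\operatorname{diag}(\Sigma,I)U.$$
By (1), $|p|=w|\det(EU)|\le5^{m/2}w_\Sigma/\det W$ on the disc. ∎

### B. Sampling a preliminary feedback

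Write $\Sigma=L^\top L$ with $L$ real and square. Let $G\in\mathbb R^{m\times d}$ have independent centered Gaussian entries of variance $1/(900m)$, and put
$$Y=GL,\qquad \tilde A=A_1-B_1Y,\qquad q(z)=\det(zI-\tilde A).\tag{2}$$
Suppose that $\|Y\|\le1$ and that the zeros $\mu_1,\dots,\mu_d$ of $q$ are simple. Then $|\mu_j|\le\|\tilde A\|\le\sqrt2$, and we can write
$$\frac{p(z)}{q(z)}=s(z)+e(z),\qquad e(z)=\sum_{j=1}^d\frac{r_j}{z-\mu_j},\qquad S=\sum_{j=1}^d|r_j|.\tag{3}$$
Here $s$ is real and monic of degree $m$, and $r_j=p(\mu_j)/q'(\mu_j)$. Theorem 1 below bounds $S$ in terms of $\gamma(\Sigma)$, with no dependence on $\delta$.

### C. Assigning the poles

We use the last $m$ states as an amplifier whose norm is of order $R$ and whose gain is of order $R^m$, up to a factor $C^m$. Set
$$R=6+8\,(6n^3S/\delta)^{1/m}.\tag{4}$$
Theorem 2 shows that the zeros of $s$ lie in $|z|\le R/2$. Hence there is a real controllable pair $(Z,b)$, with $b\in\mathbb R^m$, such that
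$$\det(zI-Z)=s(z),\qquad ZZ^\top+bb^\top=R^2I.\tag{5}$$
This is the classical input-normal realization. To obtain it, take a companion pair $(Z_0,b_0)$, solve $Z_0PZ_0^\top+b_0b_0^\top=R^2P$ for $P\succ0$, factor $P=JJ^\top$, and set $Z=J^{-1}Z_0J$ and $b=J^{-1}b_0$.

Let $N(z)=\operatorname{adj}(zI-Z)b$. Let $T$ be $I_m$ plus a matrix with independent entries uniform on $[-\frac1{2m},\frac1{2m}]$, so that $\|T\|\le\frac32$ and $\|T^{-1}\|\le2$. Determine rows $f$ and $h$, of lengths $d$ and $m$, from
$$\big(h+f(zI-\tilde A)^{-1}B_1T\big)N(z)=-e(z).\tag{6}$$
After multiplication by $q$, this is a real linear system of order $n$. Finally put
$$\hat A=\begin{bmatrix}\tilde A&B_1\\Tbf&T(Z+bh)T^{-1}\end{bmatrix},\qquad 
A_c=\begin{bmatrix}I&0\\-Y&I\end{bmatrix}\hat A\begin{bmatrix}I&0\\Y&I\end{bmatrix}.\tag{7}$$
The first $d$ rows of $A_c$ are $[A_1\ \ B_1]$. A Schur complement, the rank-one determinant formula and (6) give
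$$\det(zI-A_c)=q\Big(s-\big(h+f(zI-\tilde A)^{-1}B_1T\big)N\Big)=q(s+e)=p.$$
Thus $A_c$ solves the SFPA, whatever the multiplicities of the poles.

### D. Theoretical support

**Theorem 1.** *Let $\Sigma\in\mathcal S$. With probability at least $1/2$, the sample (2) has $\|Y\|\le0.95$, the zeros of $q$ are simple, and*
$$|q'(\mu_j)|\ge C^{-m}n^{-43}\,w_\Sigma(\mu_j),\qquad j=1,\dots,d.\tag{8}$$
*In that event $S\le C^mn^{44}\gamma(\Sigma)^m$.*

*Proof.* By Lemma 1(a), $\mathbb E\|Y\|\le2\sqrt2/30$. So $\|Y\|\le0.95$ except with probability $1/10$, and then $\|G\|\le\|L^{-1}\|\le\sqrt n$.

The discriminant of $q$ is a polynomial in $G$. It is not identically zero, because $(A_1,B_1)$ is controllable and $L$ is invertible. Hence the zeros of $q$ are almost surely simple.

Let $V(z)$ be an orthonormal basis of the kernel of the pencil $M(z)\operatorname{diag}(L^{-1},I)$. This kernel is the range of $\operatorname{diag}(L,I)U(z)$. Let $V_1$ and $V_2$ be the first $d$ and last $m$ rows of $V$, and put
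$$H(z)=GV_1(z)+V_2(z).$$
Since $q(z)$ is the determinant of $M(z)$ with the rows $[Y\ \ I]$ appended, the computation behind (1) gives
$$q(z)=\omega(z)\det H(z),\qquad|\omega(z)|=w_\Sigma(z),\tag{9}$$
where $\omega(z)$ does not depend on $G$.

*Step 1: the determinant at a fixed point.* Expand $\det([G\ \ I]V)$ by the Cauchy–Binet formula. Up to sign, the maximal minors of $[G\ \ I]$ are the square minors of $G$, including the empty one, each occurring once. Distinct minors have no monomial in common, so they are orthogonal in $L^2$. A minor of order $k\le m$ has second moment
$$k!/(900m)^k\ge(900\exp(1))^{-m}.$$
The squared moduli of the maximal minors of $V$ sum to one. Therefore $\mathbb E|\det H|^2\ge C^{-m}$.

Let $\xi_i$ be the conditional expectation of $|\det H|^2$ given the first $i$ rows of $G$. As a function of row $i$, it is a nonnegative polynomial of degree at most two with mean $\xi_{i-1}$. Applying Lemma 1(b) to each of the $m$ rows gives
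$$\mathbb E|\det H|^{-1/2}=\mathbb E\,\xi_m^{-1/4}\le C^m.$$
So for fixed $z$ and every $\theta>0$,
$$\mathbb P(|\det H(z)|\le\theta)\le C^m\sqrt\theta.\tag{10}$$

*Step 2: the second smallest singular value at a fixed point.* For $m\ge2$ and $t>0$ we claim that
$$\mathbb P\big(\sigma_{m-1}(H(z))\le t,\ \|G\|\le\sqrt n\big)\le Cn^{10}t^4.\tag{11}$$
We may assume $mt\le1/2$. For each pair $i<j$, choose an $m\times2$ matrix $X_{ij}$ with orthonormal columns that is annihilated by the other $m-2$ rows of $H$ and depends only on those rows.

On the event in (11) there is a $2\times m$ matrix $W$ with orthonormal rows and $\|WH\|\le t$. By Cauchy–Binet, some two columns $i,j$ of $W$ form a matrix whose determinant has modulus at least $1/m$. Its smallest singular value is then at least $1/m$. For $X=X_{ij}$ it follows that $\|HX\|\le mt$. For each unit vector $y$,
$$1\le\|V_1Xy\|+\|V_2Xy\|\le(1+\sqrt n)\|V_1Xy\|+\tfrac12 .$$
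So $X'=V_1X$ has two singular values that are at least $1/(4\sqrt n)$.

This last property depends only on the other rows. Condition on them, and suppose that it holds. For a real row $g$ we have $\|gX'\|^2=g\operatorname{Re}(X'X'^*)g^\top$, and $\operatorname{Re}(X'X'^*)\succeq\frac12X'X'^*$. Thus the real-linear map $g\mapsto gX'$ has two singular values that are at least $1/\sqrt{32n}$. Project onto the two corresponding directions and bound the Gaussian density. This shows that row $i$ of $HX$ has norm at most $mt$ with probability at most $Cmn(mt)^2\le Cn^4t^2$. The same holds independently for row $j$. Summing over the pairs proves (11).

*Step 3: a bound at all points.* We show that, outside a further event of probability $2/10$,
$$\|\operatorname{adj}H(z)\|\ge\frac{\theta}{4\sqrt n}\quad\text{for all }z\in\mathbb C,\qquad\text{where }\theta=C^{-m}n^{-38}.\tag{12}$$
For $m=1$ this is trivial. For $m\ge2$, apply Lemma 2 to $M(z)\operatorname{diag}(L^{-1},I)$ with $\varepsilon=cn^{-9}$, and set $t=4n^{3/2}\varepsilon$. The sum of (11) over $\mathcal Z$ is at most $Cn^{17}\varepsilon^2$, which is at most $1/10$ for a small absolute $c>0$. Since $|\mathcal Z|\le Cn^{19}$, the sum of (10) over $\mathcal Z$ is at most $1/10$ for a suitable $\theta$ of the stated form.

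We may therefore assume that $\sigma_{m-1}(H(z'))>t$ and $|\det H(z')|>\theta$ for all $z'\in\mathcal Z$. As $\|[G\ \ I]\|\le2\sqrt n$, at these points
$$\|\operatorname{adj}H\|=\sigma_1(H)\cdots\sigma_{m-1}(H)\ge\theta/(2\sqrt n).$$
The singular values of $H$ do not depend on the choice of the basis $V$. For arbitrary $z$ they differ from those at some $z'\in\mathcal Z$ by at most $2\sqrt n\,\varepsilon=t/(2n)$. The product thus keeps at least the fraction $(1-\frac1{2n})^{m-1}\ge\frac12$ of its value. This proves (12).

*Step 4: the zeros move slowly on average.* Fix all entries of $G$ but one, and call that one $x$. By (9), $q=q_0+xq_1$, with $q_0$ monic of degree $d$ and $\deg q_1<d$. If $q_1=0$, the zeros do not move. Otherwise they lie on the curve
$$\operatorname{Im}\big(q_0(z)\overline{q_1(z)}\big)=0.$$
The defining polynomial has degree at most $2d$, and it is nonzero because $q_1/q_0$ is not constant. Apart from the common zeros of $q_0$ and $q_1$, each point is a zero of $q$ for at most one $x$.

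For almost every choice of the fixed entries, the zeros are simple for all but finitely many $x$. Lemma 1(c) then gives
$$\int_{\mathbb R}\ \sum_{j:\,|\mu_j|\le2}\left|\frac{\partial\mu_j}{\partial x}\right|dx\le4\pi d.$$
The density of $x$ is at most $12\sqrt m$. Sum over the $md$ entries and apply Markov's inequality. Outside an event of probability $1/10$, every zero in $|z|\le2$ satisfies
$$\|\nabla_G\,\mu_j\|_F\le Cn^4.\tag{13}$$

*Step 5: conclusion.* All the preceding events hold together with probability at least $6/10$, and then every $\mu_j$ lies in $|z|\le2$. At $z=\mu_j$ the matrix $H$ has rank $m-1$, by (12). Let $v$ be a unit vector in its kernel, so that $v$ spans the range of $\operatorname{adj}H$. From $V_2v=-GV_1v$ we get $\|V_1v\|\ge1/(2\sqrt n)$. By (9) and (12),
$$\|(\nabla_Gq)(\mu_j)\|_F=w_\Sigma(\mu_j)\,\|V_1\operatorname{adj}H\|_F\ge w_\Sigma(\mu_j)\frac{\theta}{8n}.$$
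Differentiating $q(\mu_j)=0$ gives $(\nabla_Gq)(\mu_j)=-q'(\mu_j)\nabla_G\mu_j$. With (13) this proves (8). The bound on $S$ follows from $|p(\mu_j)|\le\gamma(\Sigma)^mw_\Sigma(\mu_j)$. ∎

**Theorem 2.** *Suppose that $\|Y\|\le1$ and that $q$ has simple zeros. Then the zeros of $s$ lie in $|z|\le R/2$. With probability at least $1/2$ over $T$, equation (6) has a unique solution, this solution is real, and $\|A_c\|\le44R$.*

*Proof.* If $S=0$, then $s$ divides $p$ and the first claim is clear. Let $S>0$, and let $\zeta_1,\dots,\zeta_m$ be the zeros of $s$. By Chebyshev's theorem, a monic real polynomial of degree $m$ reaches modulus at least $2(l/4)^m$ on any interval of length $l$. The interval $[3,R/2]$ has length at least $4S^{1/m}$, so it contains a number $t$ with
$$\prod_i\big|t-|\zeta_i|\big|\ge2S.$$
On the circle $|z|=t$ we then have $|s|\ge2S>|e|$. Hence $s$ has the same winding number there as $p/q$, namely $n-d=m$. All its zeros lie inside this circle, which proves the first claim. In particular,
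$$|s(z)|\ge(R/2)^m\ge6n^3S/\delta\qquad\text{for }|z|=R.\tag{14}$$

Let $\|\cdot\|_{L^2}$ denote the root mean square on $|z|=R$. On this circle $N/s=\sum_{k\ge0}z^{-k-1}Z^kb$. By (5), the mean of $(N/s)(N/s)^*$ is $I$. Thus
$$\|cN/s\|_{L^2}=\|c\|\quad\text{for every constant row }c.\tag{15}$$
So the entries of $N$ form a basis of the polynomials of degree less than $m$. Choose $c$ with $cN\equiv1$. By (14) and (15), $\|c\|\le(2/R)^m$. Hence
$$\|N(z)\|\ge(R/2)^m\quad\text{for every }z.\tag{16}$$

Write $(zI-\tilde A)^{-1}=\sum_jv_jy_j/(z-\mu_j)$, where the $y_j$ are unit left eigenvectors, written as rows, and the $v_j$ form the dual basis. Then $y_jM(\mu_j)=-y_jB_1[Y\ \ I]$, so
$$\|y_jB_1\|\ge\delta/\sqrt2.\tag{17}$$
This is the only place where a factor $\delta$ is lost.

For a unit row $a$ and a unit column $v$ of length $m$, some product $a_iv_k$ has modulus at least $1/m$. Conditioning on the entries of $T$ other than $T_{ik}$ gives $\mathbb P(|aTv|\le t)\le2m^2t$. Take $t=1/(4n^3)$ and use (16) and (17). With probability at least $1/2$,
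$$|y_jB_1TN(\mu_j)|\ge\frac{\delta(R/2)^m}{6n^3}\qquad\text{for all }j.$$
In this event, the residues on the two sides of (6) agree exactly when
$$f=-\sum_j\frac{r_j\,y_j}{y_jB_1TN(\mu_j)},$$
and (14) gives $\|f\|\le1$. For this $f$, the function $-e-f(zI-\tilde A)^{-1}B_1TN$ is a polynomial of degree less than $m$. It equals $hN$ for exactly one $h$. So (6) has a unique solution, which is real because the linear system is real.

Divide (6) by $s$, expand the resolvent in powers of $1/z$, and apply (15) to each term. Since $|e|\le S$ on $|z|=R$,
$$\|h\|\le\frac{S}{(R/2)^m}+\sum_{k\ge0}\frac{\|f\tilde A^kB_1T\|}{R^{k+1}}\le1+\frac{3/2}{R-\sqrt2}\le2.$$
By (5), $\|Z\|\le R$ and $\|b\|\le R$. Hence $\|\hat A\|\le\sqrt2+1+\frac32R+9R\le11R$. Each outer factor in (7) has norm at most 2. ∎

### E. Algorithm

**Algorithm 1.** *Input:* $A$, $B$ and $\mathfrak L$. *Output:* a feedback matrix $F$.

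1. Pass to the coordinates of Section II and divide the data by $\alpha$.
2. Find $\Sigma\in\mathcal S$ with $\gamma(\Sigma)\le2\min_{\mathcal S}\gamma$.
3. Sample $Y$ by (2). Report failure if $\|Y\|>1$ or if $q$ has a multiple zero.
4. Compute $s$, $R$, $Z$ and $b$ from (3)–(5).
5. Sample $T$ and solve (6). Report failure if the system is singular.
6. Form $A_c$ by (7), undo step 1, and return $F=B^+(A_c-A)$.

**Theorem 3.** *Let $(A,B)$ be real and controllable, let $B$ have full column rank $m<n$, and let $\mathfrak L$ be self-conjugate. Put $\Gamma=C(n^{47}\chi)^{1/m}$. With probability at least $1/4$, Algorithm 1 returns a real $F$ that assigns $\mathfrak L$ and satisfies*
$$\|A+BF\|\le\Gamma\det(\alpha^2I+KK^\top)^{1/(2m)}\quad\text{for every solution }K.\tag{18}$$
*Consequently $A_c=A+BF$ satisfies*
$$\|A_c\|\le\sqrt2\,\Gamma\nu_*,\qquad \Delta_F(A_c)\le\sqrt{2n}\,\Gamma(\Delta_*+\rho),\qquad \Delta_F(A_c)\le\Gamma(\Delta_*+3\sqrt n\,\alpha).\tag{19}$$
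*If $A$, $B$ and the real and imaginary parts of the poles are rational, the algorithm can be run in time polynomial in the input length. It then returns a rational $F$ that assigns the poles exactly.*

Repeating the algorithm and keeping the output with least $\|A_c\|$ makes the failure probability exponentially small.

*Proof.* Scale so that $\alpha=1$. By Theorems 1 and 2, with probability at least $1/4$,
$$\|A_c\|\le C+C(n^{47}/\delta)^{1/m}\gamma(\Sigma).$$
Lemma 3 gives (18), since $\det(I+KK^\top)\ge1$.

Let $A_*$ be the closed-loop matrix of any solution $K$. Then $\alpha\le\|A_*\|$ and $\|K\|\le\|A_*\|$, which gives the first bound in (19). The Schur form shows that $\|A_*\|\le\Delta_F(A_*)+\rho$. With $\Delta_F(A_c)\le\sqrt n\|A_c\|$, this gives the second. For the third, the arithmetic–geometric mean inequality bounds the right side of (18) by $\Gamma(\alpha+\|K\|_F/\sqrt m)$. Combine this with $\|K\|_F\le\Delta_F(A_*)+\sqrt n\alpha$ and $\|A_c\|_F\le\sqrt n\alpha+\sqrt m\|A_c\|$.

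It remains to carry out the steps in rational arithmetic. The following changes affect only the absolute constants, including those in (4).

*Step 1.* Gram–Schmidt with rational rescaling gives a rational orthogonal basis whose vectors have lengths in $[1,2]$. Using it changes $\alpha$, $\delta$ and all relevant singular values by factors of at most 2. We replace $\alpha$ by a rational upper bound within a factor 2.

After scaling, $\log(1/\delta)$ is polynomially bounded. Indeed, if a unit row $y$ has $\|yM(z)\|=\delta$, then $|z|\le2$, and induction gives $\|yA_1^kB_1\|\le2^{k+1}\delta$. So $2^{d+1}\delta$ is at least the smallest singular value of the controllability matrix of $(A_1,B_1)$, which is rational and has full row rank.

*Step 2.* Jacobi's identity for complementary minors gives
$$w_\Sigma^2=\det\Sigma\cdot\det\big(M\operatorname{diag}(\Sigma^{-1},I)M^*\big).$$
So $\gamma(\Sigma)^{2m}$ is the maximum over a disc of a rational function of two real variables, with degrees at most $2n$. Similarly, $\delta^2$ is the least real $t$ such that $\det(MM^*-tI)=0$ for some $z$. Sentences about the reals with a fixed number of variables are decidable in polynomial time [21]. Hence both numbers can be computed to polynomially many bits by bisection.

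The set $\mathcal S$ contains the Frobenius ball of radius $m/(2n)$ about $\frac{3m}{2n}I$. On $\mathcal S$, the function $\log\gamma$ is convex, polynomially bounded, and Lipschitz with a constant polynomial in $n$. The ellipsoid method [22] therefore performs step 2 in polynomial time.

*Step 3.* We have $w_\Sigma\ge\delta^dn^{-m/2}$, so the right side of (8) is at least $2^{-\mathrm{poly}}$. A perturbation of $Y$ of a suitable size $2^{-\mathrm{poly}}$ therefore preserves $\|Y\|\le1$, the simplicity of the zeros, and (8) up to a factor 2. It suffices to sample $Y$ to polynomially many bits.

*Steps 4–6.* The polynomial $s$ is now rational. For $R$ we take a rational upper bound within a factor 2. We obtain $J$ from the rational $LDL^\top$ factorization of $P$ by replacing the square roots of the diagonal entries with rationals within a factor 2. The resulting pair differs from one satisfying (5) by a diagonal similarity whose matrix and inverse are bounded by an absolute constant. We sample the entries of $T$ from a grid of inverse polynomial mesh. Then (6) is a rational linear system, and we solve it exactly. ∎

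## IV. Hardness for a single repeated pole

We now take $p(z)=z^n$, so that $\Delta_F(A_c)=\|A_c\|_F$. The notation of Section II remains in force, and letters introduced in Section III are reused. The reduction first encodes a formula in an affine space of matrices, and then encodes that space in a plant.

### A. Encoding a formula

**Lemma 4.** *Fix $k\ge1$. From a 3-CNF formula one can compute in polynomial time a rational square matrix $X_0$, and a rational basis of a space $\mathcal J$ of matrices of the same order, with the following properties.*

1. *If the formula is satisfiable, then $X_0+\mathcal J$ contains $xx^\top$ for some $0$–$1$ vector $x$.*
2. *If it is unsatisfiable, then $\sigma_{k+1}(X)\ge8^{-k}$ for every $X\in X_0+\mathcal J$.*

*Proof.* Index rows and columns by the partial assignments $\omega$ of at most $3k$ variables, and write $\mu(\omega)=X_{\omega\omega}$. Impose the following linear conditions:

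* $\mu(\varnothing)=1$, and $\mu(\omega)=0$ if $\omega$ falsifies a clause;
* $\mu(\omega)=\mu(\omega,y{=}0)+\mu(\omega,y{=}1)$ whenever $|\omega|<3k$ and $\omega$ leaves the variable $y$ unassigned;
* $X_{\omega\omega'}=0$ if $\omega$ and $\omega'$ disagree on some variable.

For a satisfying assignment, let $x$ indicate the partial assignments that it extends. Then $xx^\top$ meets all the conditions. If the conditions are inconsistent, the formula is therefore unsatisfiable, and we output $X_0=I_{k+1}$ and $\mathcal J=0$. Otherwise let $X_0+\mathcal J$ be their solution set.

Suppose that the formula is unsatisfiable. Let $|\omega|\le3(k-1)$ and $\mu(\omega)\ne0$. Call an extension of $\omega$ to the variables of a clause *heavy* if its value of $|\mu|$ is at least $|\mu(\omega)|/8$. Each clause has a heavy extension, since its at most eight values sum to $\mu(\omega)$.

We claim that some clause has two. Suppose instead that each has exactly one. If that extension gives a new variable $y$ the value $\beta$, then $\mu(\omega,y{=}1-\beta)$ is a sum over at most four extensions that are not heavy. So its modulus is less than $|\mu(\omega)|/2$. This cannot hold for both values of $\beta$. Hence the heavy extensions agree with one another. Each satisfies its clause, so the formula is satisfiable, a contradiction.

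Start from $\varnothing$ and apply the claim $k$ times, each time setting one heavy extension aside and continuing with the other. We obtain $k+1$ pairwise disagreeing partial assignments with $|\mu|\ge8^{-k}$. They index a diagonal principal submatrix of $X$, which proves property 2. ∎

### B. Constructing the plant

Fix $m\ge2$ and $0<\eta<1$, and put
$$k=m(m+1),\qquad s=m\lceil4/\eta\rceil,\qquad \tau=\kappa^{m+2-s},$$
where $\kappa$ is a large integer to be chosen last. In this section, $O(\cdot)$ hides a factor $2^{\mathrm{poly}}$, where the polynomial is in the length of the formula and depends only on $m$ and $\eta$. *This factor does not depend on $\kappa$ or on the feedback.* Polynomials are normed by their coefficient vectors.

Apply Lemma 4, and let $\ell$ be the order of $X_0$. Put $L=\ell^2$ and $D=4L$. Encode a matrix $X$ as the polynomial
$$\langle X\rangle=\sum_{0\le i,j<\ell}X_{ij}u^{i+\ell j},$$
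which has degree less than $L$. Define
$$\begin{aligned}
\psi_1&=u^D,&\mathcal V_1&=\operatorname{span}\{u^{2L+i}:0\le i<\ell\},\\
\psi_2&=u^D+\langle X_0\rangle,&\mathcal V_2&=\operatorname{span}\{u^{2L+\ell j}:0\le j<\ell\}+\langle\mathcal J\rangle .
\end{aligned}$$

For $\iota=1,2$, let $\mathcal B_\iota$ be the rational basis of $\mathcal V_\iota$ given by these monomials and, for $\iota=2$, the basis of $\mathcal J$. Complete it by a set $\mathcal C_\iota$ of monomials to a basis of the polynomials of degree less than $D$. Let $v_\iota(z)$ be the column whose entries are
$$\begin{array}{ll}
z^r\phi(z^s),&\phi\in\mathcal B_\iota,\quad0\le r\le m,\\
\tau z^r\phi(z^s),&\phi\in\mathcal C_\iota,\quad0\le r\le m,\\
\kappa^{m+1-r}z^{r+sj},&0\le j<D,\quad m<r<s.
\end{array}\tag{20}$$
These form a basis of the polynomials in $z$ of degree less than $sD$. The weights make it expensive to use polynomials outside $\mathcal V_\iota$, but they drop by at most a factor $\kappa$ from one residue class modulo $s$ to the next.

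There are a unique rational matrix $A^{(\iota)}$ and column $b^{(\iota)}$ with
$$zv_\iota(z)=A^{(\iota)}v_\iota(z)+b^{(\iota)}\psi_\iota(z^s).\tag{21}$$
Put $d=2sD$, $n=d+m$, and
$$A_1=\begin{bmatrix}A^{(1)}&0\\0&A^{(2)}\end{bmatrix},\quad 
B_1=\begin{bmatrix}b^{(1)}&0&0\\0&b^{(2)}&0\end{bmatrix},\quad 
A=\begin{bmatrix}A_1&B_1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I_m\end{bmatrix},$$
where $B_1$ ends with $m-2$ zero columns. For this plant $F=K$.

**Lemma 5.** *This plant is controllable, with $\|A_0\|_F=O(\kappa)$ and $1/\delta=O(1/\tau)$. Moreover, for every $K$,*
$$\det(zI-A_c)=\det\big(E(z)\Phi(z)\big),\qquad 
\Phi(z)=\begin{bmatrix}v_1(z)&0&0\\0&v_2(z)&0\\\psi_1(z^s)&0&0\\0&\psi_2(z^s)&0\\0&0&I_{m-2}\end{bmatrix}.\tag{22}$$

*Proof.* Multiply an entry of (20) by $z$ and expand the product as in (21).

* For $r<m$, the product is another entry.
* For $r=m$, it is a combination, with coefficients $O(1)$, of the entries with $r=m+1$, which have weight one.
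* For $m<r<s-1$, it is $\kappa$ times another entry.
* For $r=s-1$, it is $\tau z^{s(j+1)}$. This is a combination, with coefficients $O(1)$, of $\psi_\iota(z^s)$ and the entries with $r=0$.

Hence $\|A_0\|_F=O(\kappa)$.

Let $T$ be the coefficient matrix of $v_\iota$ in the monomial basis, and let $T'$ be that of $v_\iota$ with $\psi_\iota(z^s)$ appended. Then $\|T^{-1}\|=O(1/\tau)$ and $\|T'\|=O(1)$. By (21),
$$[zI-A^{(\iota)}\ \ {-b^{(\iota)}}]\,T'=T\big(z[I\ \ 0]-[0\ \ I]\big).$$
The last pencil has smallest singular value at least $1/(sD)$. To see this, delete its first column if $|z|\le1$ and its last column otherwise, and invert the remaining bidiagonal matrix. So $\delta>0$ and $1/\delta=O(1/\tau)$.

By (21), $M\Phi=0$. Also $A^{(\iota)}$ represents multiplication by $z$ modulo $\psi_\iota(z^s)$, so $\det(zI-A_1)=\psi_1(z^s)\psi_2(z^s)$. This is also the determinant of the matrix formed by the first $d$ columns of $I_n$ followed by $\Phi$. Multiplying $zI-A_c$ on the right by that matrix gives a block triangular matrix with diagonal blocks $zI-A_1$ and $E\Phi$. This proves (22). ∎

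### C. Theoretical support

**Theorem 4.** *Fix $m\ge2$, $0<\eta<1$ and $a\in\mathbb N$. From a 3-CNF formula one can compute in polynomial time a rational controllable pair with $m$ independent inputs, and positive rationals $t,t'$ with*
$$t'\ge2^{n^a}\chi^{(1-\eta)/m}\,t,$$
*such that the following hold for $\mathfrak L=\{0,\dots,0\}$.*

1. *If the formula is satisfiable, some solution has $\|F\|_F\le\Delta_F(A_c)\le t$ and gives the pole geometric multiplicity $m$.*
2. *If it is unsatisfiable, every solution has $\Delta_F(A_c)\ge\|A_c\|\ge\|F\|>t'$.*

*Hence it is NP-hard to approximate the least value of $\Delta_F(A_c)$, $\|A_c\|$, $\|F\|_F$ or $\|F\|$ within $2^{n^a}\chi^{(1-\eta)/m}$. This holds with or without the requirement that the geometric multiplicity have its largest possible value $m$.*

*Proof.* We use the plant constructed above.

*The satisfiable case.* Let $xx^\top=X_0+J$ with $J\in\mathcal J$. Put
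$$\phi_1=\sum_ix_iu^{2L+i}\in\mathcal V_1,\qquad\phi_2=\sum_jx_ju^{2L+\ell j}\in\mathcal V_2.$$
Using the entries of (20) with $r=1$, we can choose $K$ with $\|K\|_F=O(1)$ such that
$$E(z)\Phi(z)=z\begin{bmatrix}\psi_1&\phi_2&0\\\phi_1&\psi_2+\langle J\rangle&0\\0&0&I_{m-2}\end{bmatrix}_{u=z^s}.$$
Now $\psi_1(\psi_2+\langle J\rangle)=u^{2D}+u^D\langle xx^\top\rangle$ and $\phi_1\phi_2=u^D\langle xx^\top\rangle$. So the determinant is $z^{m+2sD}=z^n$, and $K$ is a solution by (22).

Moreover $A_c\Phi(0)=0$. The matrix $\Phi(0)$ has rank $m$, since the entries of $v_\iota$ span the constants and so $v_\iota(0)\ne0$. The geometric multiplicity is therefore $m$; it cannot be larger because $A_0$ has rank $d$. By Lemma 5, $\Delta_F(A_c)\le t$ for a number $t=O(\kappa)$ that can be computed without knowing $x$.

*The unsatisfiable case.* Let $K$ be any solution and put $R=\max\{1,\|K\|\}$. Write the first two entries in row $i$ of $E\Phi$ as
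$$\sum_{r=0}^{s-1}z^rf_{ir}(z^s)\qquad\text{and}\qquad\sum_{r=0}^{s-1}z^rg_{ir}(z^s).$$
The terms involving $\psi_\iota(z^s)$ and $z\psi_\iota(z^s)$ belong to $r=0$ and $r=1$. So (20) gives two estimates.

(i) For $r\le m$, the polynomials $f_{ir}$ and $g_{ir}$ have norm $O(R)$. They lie within $O(\tau R)$ of $\mathcal V_1+\mathbb R\psi_1$ and $\mathcal V_2+\mathbb R\psi_2$, respectively.

(ii) For every $r$, they have norm $O(R\kappa^{m+1-r})$.

The entries in the other $m-2$ columns have degree at most one and norm $O(R)$. Expanding along the first two columns, we write $\det(E\Phi)=z^n$ as a sum of a bounded number of terms
$$c\,z^{r+r'+r''}f_{ir}(z^s)\,g_{i'r'}(z^s),\qquad0\le r''\le m-2,\quad c=O(R^{m-2}).$$
Keep only the powers of $z$ congruent to $m$ modulo $s$. They come from the terms with $r+r'+r''\in\{m,m+s\}$.

If $r+r'+r''=m+s$, then $r+r'\ge s+2$, and by (ii) the term has norm $O(R^m\kappa^{2m-s})$. If $r+r'+r''=m$, then $r,r'\le m$. By (i) we may replace both factors by elements of the two subspaces, with an error $O(R^m\tau)$, and $\tau\le\kappa^{2m-s}$ because $m\ge2$.

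Group the terms of the second kind by the $k=m(m+1)$ pairs $(i,r)$, and divide by $z^m$. This gives
$$\Big\|u^{2D}-\sum_{h=1}^k\hat f_h\hat g_h\Big\|\le\epsilon,\qquad\epsilon=O(R^m\kappa^{2m-s}),\tag{23}$$
where
$$\hat f_h=c_h\psi_1+\sum_i(x_h)_iu^{2L+i},\qquad 
\hat g_h=c_h'\psi_2+\sum_j(y_h)_ju^{2L+\ell j}+\langle J_h\rangle$$
for some scalars $c_h,c_h'$, vectors $x_h,y_h\in\mathbb R^\ell$ and matrices $J_h\in\mathcal J$.

The coefficient of $u^{2D}$ in $\sum_h\hat f_h\hat g_h$ is $c_0=\sum_hc_hc_h'$. The part with degrees in $[D,D+L)$ is
$$u^D\Big\langle c_0X_0+\sum_hc_hJ_h+\sum_hx_hy_h^\top\Big\rangle,$$
and all remaining products have degrees below $D$ or in $[D+2L,D+3L)$.

Suppose that $\epsilon\le1/2$. Then (23) gives $c_0\ge1/2$. It also shows that the matrix $X_0+\sum_h(c_h/c_0)J_h$ lies within $2\epsilon$ of a matrix of rank at most $k$. By Lemma 4, $2\epsilon\ge8^{-k}$. So $\epsilon\ge8^{-k}/2$ in every case, and (23) yields
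$$\kappa^{s/m-2}=O(R).\tag{24}$$

*Choice of $\kappa$.* Put $t'=2^{n^a}\kappa^{s/m-4}t$, so that $t'=2^{n^a}O(\kappa^{s/m-3})$. Neither $n$ nor the hidden factors depend on $\kappa$. We can therefore choose $\kappa$, with polynomially many bits, so large that (24) forces $R>\max\{1,t'\}$. Then $\|F\|=R>t'$.

By Lemma 5, $\chi=O(\kappa^{s-m-1})$, so we can also ensure that $\chi\le\kappa^s$. Since $s\eta/m\ge4$, this gives $\chi^{(1-\eta)/m}\le\kappa^{s/m-4}$, as required. ∎

## V. An example

Theorem 3 gives a ratio that is bounded when $n$ and $\chi$ are bounded. The following exact computation shows that `Schur-multi` has no such bound.

**Example 1.** Let $n=4$, $m=2$, $\mathfrak L=\{0,0,0,0\}$ and $0<\varepsilon\le1$. Take
$$A_0=[A_1\ \ B_1]=\begin{bmatrix}1&1&0&\varepsilon\\0&0&1&0\end{bmatrix}.$$
The pair $(A_1,B_1)$ remains controllable when the last column is deleted. Hence $\chi$ is bounded independently of $\varepsilon$.

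Since $B_1$ is invertible, the projection of $\ker A_0$ onto the first two coordinates is onto. Algorithm 1 of [5] therefore produces a Schur form with two zero diagonal blocks of order two, so that $A_c^2=0$. The first two rows of this identity read $A_1A_0+B_1K=0$. They force the second row of $K$ to be $-\varepsilon^{-1}(1,1,1,\varepsilon)$, and so $\Delta_F(A_c)\ge\sqrt3/\varepsilon$.

On the other hand,
$$K=\begin{bmatrix}-1&-1&-1&-\varepsilon\\0&0&0&0\end{bmatrix}$$
is a solution with $\Delta_F(A_c)\le\sqrt8$. It has the same geometric multiplicity two, with Jordan blocks of orders 3 and 1 in place of 2 and 2. The ratio of the two departures is unbounded as $\varepsilon\to0$.

## VI. Conclusion

For each fixed number $m\ge2$ of inputs, the least closed-loop norm in pole assignment can be approximated in randomized polynomial time within $\mathrm{poly}(n)\,\chi^{1/m}$, and no smaller exponent of $\chi$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold holds for the departure from normality when all poles coincide. For general poles, our upper bound on the departure has an additive term proportional to the radius of the pole set. When $m\ge\log_2(n\chi)$, the least spectral norm can be approximated within an absolute constant. We have not determined the best power of $n$, or whether the additive term can be removed.

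## References

[1] J. Kautsky, N. K. Nichols and P. Van Dooren, "Robust pole assignment in linear state feedback," *Int. J. Control*, 41 (1985), 1129–1155.

[2] A. L. Tits and Y. Yang, "Globally convergent algorithms for robust pole assignment by state feedback," *IEEE Trans. Automat. Control*, 41 (1996), 1432–1452.

[3] E. K. W. Chu, "Pole assignment via the Schur form," *Systems Control Lett.*, 56 (2007), 303–314.

[4] Z. C. Guo, Y. F. Cai, J. Qian and S. F. Xu, "A modified Schur method for robust pole assignment in state feedback control," *Automatica*, 52 (2015), 334–339.

[5] Z. C. Guo, J. Qian, Y. F. Cai and S. F. Xu, "Refined Schur method for robust pole assignment with repeated poles," arXiv:1602.08588, 2016.

[6] R. Schmid, L. Ntogramatzidis, T. Nguyen and A. Pandey, "A unified method for optimal arbitrary pole placement," *Automatica*, 50 (2014), 2150–2154.

[7] V. Katewa and F. Pasqualetti, "Minimum-gain pole placement with sparse static feedback," *IEEE Trans. Automat. Control*, 66 (2021), no. 8; arXiv:1805.08762.

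[8] V. Mehrmann and H. Xu, "An analysis of the pole placement problem II. The multi-input case," *Electron. Trans. Numer. Anal.*, 5 (1997), 77–97.

[9] P. Van Dooren, "Deadbeat control: a special inverse eigenvalue problem," *BIT*, 24 (1984), 681–699.

[10] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, 35 (1997), 2118–2127.

[11] M. Fu, "Pole placement via static output feedback is NP-hard," *IEEE Trans. Automat. Control*, 49 (2004), 855–857.

[12] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[13] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[14] M. Heymann, "Comments on 'On pole assignment in multi-input controllable linear systems'," *IEEE Trans. Automat. Control*, 13 (1968), 748–749.

[15] A. Nikolov, "Randomized rounding for the largest simplex problem," in *Proc. 47th ACM Symposium on Theory of Computing*, 2015.

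[16] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations," arXiv:2005.08930, 2020.

[17] V. Guruswami, X. Ren and S. Tang, "Strong inapproximability for a promise rank problem," arXiv:2605.11545, 2026.

[18] N. Halko, P. G. Martinsson and J. A. Tropp, "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, 53 (2011), 217–288.

[19] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 8 (2001), 233–248.

[20] E. M. Chirka, *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.

[21] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I–III," *J. Symbolic Comput.*, 13 (1992), 255–352.

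[22] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
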